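# Likelihood Limits of Variance-Coupled Graph Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Variance-coupled Gaussian processes (VCGPs) make a graph Matérn prior non-stationary through an auxiliary signal and one exponent $\gamma$. At $\gamma=1$ their correlations are stationary. We determine how much log-likelihood can be gained by leaving that point.

For every first-order VCGP on a connected graph $G$, and even for the model with two free parameters per node, we construct a $\gamma=1$ model with a transformed auxiliary. On all data with non-negative second moments, it loses at most $\beta(G)$ nats per node in expectation, where $\beta(G)$ is determined by the degrees and the number of spanning trees. On arbitrary data it loses at most $\beta(G)+\frac12\log2$. The first constant is asymptotically optimal on every sequence of connected unweighted planar graphs of bounded degree, and the second on even tori. On large square grids, $\beta\approx0.110$.

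We also bound the gain over independent prediction by the lifetimes of a killed random walk. This shows that these models cannot isolate faulty sensors. If a random fraction $p$ of the nodes of an unweighted bounded-degree graph report noise of bounded variance, the expected gain is at most $\log(1/p)+O(1)$ nats per node, however predictable the other readings are. For small $p$, changing only the diagonal of the precision removes this ceiling. Block variants, which alter the graph, are not covered.

## 1 Introduction

Sensor networks are seldom homogeneous. Some nodes carry information that should be shared with their neighbours, while others produce noise that should be ignored. Graph Matérn processes [1] have a single interaction strength and cannot express this difference. Kumar and Borovitskiy [2] recently proposed VCGPs to address it. An auxiliary signal describes each node, and a learned exponent $\gamma$ is meant to choose between propagation and isolation. They prove that, for a non-constant auxiliary and under a connectivity condition, only $\gamma=1$ gives a node-wise rescaling of a stationary kernel.

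That result is algebraic. It does not say how much better the non-stationary members can fit data, or whether any of them isolates a noisy node. We answer both questions uniformly over the auxiliary, so the answers also limit what a better auxiliary or a per-node exponent could achieve.

Earlier work describes other restrictions of Laplacian models. Besag and Kooperberg [3] observed that appreciable correlations push conditional autoregressions towards their intrinsic limit. Walk expansions explain the correlations of such models [4, 5], and Richardson [6] quantifies the harm caused by their inability to represent negative covariance. We know of no earlier bound on the likelihood advantage of VCGPs. Our proofs borrow the closed-walk formula for tree entropy from Lyons [7], and the landscape function of an M-matrix from Filoche, Mayboroda and Tao [8, 9].

**Our approach.** After normalising the diagonal of its precision, a VCGP can only weaken the couplings of the Laplacian. Restoring them gives a rescaled stationary model, and the price is a determinant that counts spanning trees. Moreover, weakening a coupling pulls both of its endpoints towards zero. We measure the resulting damage with a random walk that is killed where the data decorrelate.

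**Contributions.**

1. **A universal bound.** On any connected weighted graph, every first-order per-node model has an explicit $\gamma=1$ twin. The twin loses at most $\beta(G)$ nats per node on non-negatively correlated data, and half a bit more on any data (Theorem 1).
2. **Matching examples.** Neither constant can be lowered, even if the $\gamma=1$ model is tuned to the data distribution (Theorem 2).
3. **A limit on isolation.** We give nearly matching bounds on the best gain over independent prediction (Theorem 3). We deduce a ceiling caused by faulty sensors, a modification that escapes it, and a leave-one-out bound (Corollary 4, Proposition 5).

## 2 Background and Motivation

**Graphs.** Let $G=(V,E,w)$ be connected and loopless, with $n\ge2$ nodes, positive edge weights, degrees $k_i=\sum_jw_{ij}$ and Laplacian $L$. Put $\Lambda=k_{\max}/k_{\min}$. Let $\mathrm{st}(G)$ be the sum, over spanning trees, of the product of their edge weights.

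**Models.** A *first-order VCGP* [2, Definition 1] has precision

$$Q=s^{-1}\big(D^{-1}+2\tau D^{-\gamma/2}LD^{-\gamma/2}\big),\qquad D=\mathrm{diag}(d_i),\quad d_i,s,\tau>0 .$$

It is a special case of the *per-node precision*

$$Q=D^{-1}+\Phi L\Phi, \tag{1}$$

where $D$ and $\Phi=\mathrm{diag}(\phi_i)$ are arbitrary positive diagonal matrices. The form (1) includes cluster-wise and node-wise exponents, provided all edges are kept.

A *model* is a precision together with a noise level $\sigma\ge0$. Write $\mathcal M_\gamma$ for the first-order VCGP models with exponent $\gamma$ and any auxiliary. The precisions in $\mathcal M_1$ are exactly the matrices $\Phi(mI+L)\Phi$ with $m>0$, that is, the rescaled stationary Matérn precisions.

**Scores.** We do not assume that the data come from the model. For a non-empty set $O\subseteq V$ of observed nodes, the negative log marginal likelihood is

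$$\ell_O(Q,\sigma;y)=-\log\mathcal N\big(y_O;\,0,\,(Q^{-1})_{OO}+\sigma^2I\big).$$

For random data, the *risk* $\mathcal R_O=\mathbb E\,\ell_O$ depends only on $\Sigma=\mathbb E[yy^\top]$, which we assume finite. We omit the subscript when $O=V$. The data are *non-negatively correlated* if every entry of $\Sigma$ is non-negative. This includes data drawn from any VCGP.

**The open question.** Proposition 1 of [2] says that $\mathcal M_\gamma$ contains correlations that $\mathcal M_1$ lacks. We ask for the largest possible difference between the best risks in the two classes.

## 3 The Value of Non-Stationary Correlations

**Construction.** The answer involves one graph invariant and one explicit model.

**Definition 1 (Tree deficit and stationary twin).** The *tree deficit* of $G$ is

$$\beta(G)=\frac1{2n}\log\frac{e^2\prod_ik_i}{k_{\min}\,\mathrm{st}(G)} .$$

Given a per-node precision $Q$, let $\mu$ be the least eigenvalue of the matrix $(Q_{ij}/\sqrt{Q_{ii}Q_{jj}})$. Its *stationary twin* is

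$$Q^\star=\frac n{n+1}\,\bar\Phi\Big(\frac{\mu k_{\min}}nI+L\Big)\bar\Phi,\qquad \bar\Phi=\mathrm{diag}(\bar\phi_i),\quad\bar\phi_i=\sqrt{Q_{ii}/k_i}.$$

The twin is a $\gamma=1$ precision. For a VCGP its auxiliary is proportional to $\big(2\tau d_i^{-\gamma}+(k_id_i)^{-1}\big)^{-1}$, so it introduces no new parameters.

**Theorem 1 (Universal bound).** *Let $Q$ be a per-node precision. For every $\sigma\ge0$ and every observed set $O$:*

1. *For all non-negatively correlated data,*
$$\mathcal R_O(Q^\star,\sigma)\le\mathcal R_O(Q,\sigma)+n\beta(G).$$
2. *For every $y\in\mathbb R^n$,*
$$\ell_O(\tfrac12Q^\star,\sigma;y)\le\ell_O(Q,\sigma;y)+n\big(\beta(G)+\tfrac12\log2\big).$$

**Interpretation.** On non-negatively correlated data, all but $\beta(G)$ nats per node of the benefit of learning $\gamma$ can be obtained by rescaling a stationary kernel. This remainder vanishes as degrees grow. Kostochka [10] proved that $\mathrm{st}(G)\ge k^{-O(n\log k/k)}\prod_ik_i$ for connected simple unweighted graphs of minimum degree $k\geq2$. On such graphs, $\beta(G)=O(\log^2k/k)$.

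### 3.1 Sharpness of the constants

The twin ignores the data, so one might expect a tuned member of $\mathcal M_1$ to do better. In the worst case it does not. Write $\partial U$ for the set of edges leaving a node set $U$.

**Theorem 2 (Matching examples).** *Let $G_n$ be connected unweighted graphs with $n\to\infty$ nodes and degrees at most a fixed $\Delta$. Suppose they contain node sets $U=U_n$ with*

$$|U|=o(n),\qquad\frac{|U|}n\log\frac{|U|}{|\partial U|}\to\infty. \tag{2}$$

1. *There are centred, unit-variance, non-negatively correlated Gaussian data such that, for every $\gamma<0$,*
$$\inf_{\mathcal M_1}\mathcal R-\inf_{\mathcal M_\gamma}\mathcal R=n\beta(G_n)+o(n).$$
2. *If the graphs are also regular and bipartite, there are centred unit-variance Gaussian data for which this difference is $n\big(\beta(G_n)+\frac12\log2\big)+o(n)$.*

Condition (2) holds on tori and boxes of fixed dimension: take a cube with about $n/\sqrt{\log n}$ nodes. It also holds on *every* planar sequence of bounded degree (Appendix C). Table 1 gives the resulting constants. For the square lattice the value is $\log2-2\mathsf G/\pi$, where $\mathsf G$ is Catalan's constant.

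**Table 1.** Largest asymptotic advantage over $\mathcal M_1$ on non-negatively correlated data. For the lattice spanning-tree constants, see [7, 11].

| Graph | Degree | $\lim\frac1n\log\mathrm{st}$ | Nats per node |
|---|---|---|---|
| Cycle | 2 | 0 | 0.347 |
| Honeycomb lattice | 3 | 0.8077 | 0.145 |
| Square lattice | 4 | 1.1662 | 0.110 |
| Triangular lattice | 6 | 1.6153 | 0.088 |

The first example is a coherent signal on $U$ surrounded by white noise. The signal is so predictable that a competitive stationary model must use a very long range and very little observation noise. It then pays $\beta$ per node outside $U$. A VCGP can use a long range on $U$ alone.

## 4 The Limit on Isolation

We next bound what the whole family can achieve. Assume $\Sigma_{ii}>0$ for all $i$, and put

$$\rho_{ij}=\frac{\Sigma_{ij}}{\sqrt{\Sigma_{ii}\Sigma_{jj}}},\qquad\chi=\frac{\max_i\Sigma_{ii}}{\min_i\Sigma_{ii}}.$$

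The *gain* of a model is its improvement per node over the best independent centred Gaussians:

$$g=\frac1n\Big(\frac12\sum_i\log(2\pi e\Sigma_{ii})-\mathcal R\Big).$$

**Definition 2 (Lifetime).** Suppose $|\rho_{ij}|<1$ on some edge. A walker at $i$ proposes the neighbour $j$ with probability $w_{ij}/k_i$. It moves there with probability $|\rho_{ij}|$ and is killed otherwise. Let $T_i\in[1,\infty)$ be its expected number of proposals when started at $i$. Let $\bar T$ be the geometric mean of the $T_i$.

**Theorem 3 (Lifetime ceiling).** *In the setting of Definition 2:*

1. *Every per-node model with $\sigma=0$ has $g\le\frac12\log\bar T$.*
2. *For every per-node precision $Q$, every $\sigma\ge0$ and every $\nu\ge1$, the Gaussian model with covariance $Q^{-\nu}+\sigma^2I$ has*
$$g\le\tfrac\nu2\log(20\Lambda\chi\bar T).$$
3. *If $\rho_{ij}\ge0$ on every edge, then for each $\gamma\neq0$ some model in $\mathcal M_\gamma$ with $\sigma=0$ has*
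$$g\ge\frac12\log\frac{\bar T}{\Lambda(1+\frac14\log\bar T)}-\beta(G)-\frac{\log\max_iT_i}{2n}.$$

The case $\nu=2$ covers the smoother variant `lgamma_m15` of [2]. A node contributes to the ceiling according to how long a walk from it avoids poorly correlated edges. Being highly correlated with its own neighbours is not enough.

### 4.1 Faulty sensors

To isolate a node $j$, a VCGP makes $\phi_j$ small. The edge term $w_{ij}(\phi_if_i-\phi_jf_j)^2$ of $f^\top Qf$ then tends to $w_{ij}\phi_i^2f_i^2$, which pulls the healthy neighbour $i$ towards zero. The term would disappear under the *conductance precision*

$$\widetilde Q=D^{-1}+2\tau L^{(\gamma)},$$

where $L^{(\gamma)}$ is the Laplacian with weights $w_{ij}(d_id_j)^{-\gamma/2}$. This matrix differs from the VCGP precision with $s=1$ only on the diagonal. Product weights of this kind are already used in adaptive disease mapping [12]. Our contribution is the following separation.

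**Corollary 4 (Faulty sensors).** *Let $G$ be unweighted with degrees at most $\Delta$, and let $y^0$ be any signal with $\mathbb E(y_i^0)^2=1$. Choose a uniformly random set $B$ of $pn\ge1$ nodes. Replace the readings on $B$ by independent centred noise of variance $\chi>1$. Gains are computed given $B$, and models may depend on $B$.*

1. *For each $\nu\ge1$, the supremum over the models in Theorem 3(2) satisfies*
$$\mathbb E_B\sup g\le\nu\log(1/p)+\tfrac\nu2\log(C\Delta^3\chi),$$
*where $C$ is an absolute constant.*
2. *Suppose $\mathbb E[y_i^0y_j^0]\ge1-\delta$ on every edge, with $\delta>0$. For every $B$, the noise-free conductance model with $d_i=\Sigma_{ii}$ satisfies*
$$\sup_{\gamma,\tau}g\ge\frac12\Big(1-\Delta p-\frac1n\Big)\log\Big(1+\frac1{\Delta\delta}\Big)-\frac12 .$$

Whenever $\Delta p+1/n<1$, the gap per node tends to infinity as $\delta\to0$. If $n>\Delta+1$, a single faulty sensor suffices, even when its location is known.

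### 4.2 Held-out prediction

A similar ceiling applies when each observed reading is predicted from the others.

**Proposition 5 (Leave-one-out ceiling).** *Let $O$ be the disjoint union of non-empty sets $O_1$ and $O_2$, with $\Sigma_{ij}=0$ between them. Let $H$ bound the expected hitting time of each set, from every node, for the random walk on $G$. For any per-node model, the expected leave-one-out log loss, averaged over $O$, is at least*

$$\frac1{2|O|}\sum_{i\in O}\log(2\pi e\Sigma_{ii})-\log(10\Lambda\chi H).$$

For example, $O_1$ and $O_2$ may be the healthy and the faulty observed sensors.

## 5 Discussion and Conclusion

On non-negatively correlated data, the non-stationary correlations of a first-order VCGP are worth at most the tree deficit. On large unweighted planar graphs of bounded degree, they can be worth that much. Freeing every node parameter does not raise this limit, and it does not remove the ceiling caused by faulty sensors. Reweighting the edges of the Laplacian can escape both.

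The experiments in [2] show a similar pattern. On their five datasets, scalar `lgamma` improves on the better of `stat` and `het`, both in $\mathcal M_1$, by at most $0.055$ nats per point. The largest improvements come from block models, which rebuild the Laplacian. These are held-out scores, so they are suggestive and not a test of Theorem 1.

**Limitations.** Theorems 1 and 2 concern first-order models and joint log-likelihood. The twin changes the auxiliary, so Theorem 1 does not bound the improvement over `het` with the original one. Sharpness is relative to $\mathcal M_1$, not to all spectral kernels. The attaining VCGPs use auxiliaries outside the clipping range of [2]. We report no experiments.

**Future work.** The exact worst-case advantage on expanders, where (2) fails, remains open. So does the analogue of Theorem 1 for held-out loss at a fixed training fraction.

# Appendix

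Appendix A collects two lemmas. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E proves Corollary 4 and Proposition 5.

## A Shared tools

**Notation.** For matrices, $\preceq$ is the positive semidefinite order and $\le$ is the entrywise order. All scores are continuous as $\sigma\downarrow0$, so we take $\sigma>0$ unless stated otherwise. Put

$$P=\big((Q^{-1})_{OO}+\sigma^2I\big)^{-1},\qquad N=\sigma^{-2}\mathrm{diag}(\mathbf 1_O),\qquad q_i=\frac{Q_{ii}}{1+\sigma^2Q_{ii}}.$$

The Woodbury and Sylvester identities give

$$y_O^\top Py_O=\min_f\big\{f^\top Qf+\sigma^{-2}|y_O-f_O|^2\big\}=y^\top Ny-y^\top N(Q+N)^{-1}Ny, \tag{3}$$

$$2\ell_O=y_O^\top Py_O+\log\det(Q+N)-\log\det Q+|O|\log(2\pi\sigma^2). \tag{4}$$

Taking $y$ and $f$ supported at $i$ in (3), and then using Hadamard's inequality, gives

$$P_{ii}\le q_i,\qquad\det P\le\prod_{i\in O}q_i. \tag{5}$$

We repeatedly use

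$$1+\log q-aq\le\log(1/a)\qquad(a,q>0). \tag{6}$$

Random variables are treated as vectors in $L^2$, with norm $\|\cdot\|$, and $\hat y_i=y_i/\|y_i\|$. For $h:V\to L^2$, put

$$\mathcal E(h)=\sum_{ij\in E}w_{ij}\|h_i-h_j\|^2.$$

Then $\sqrt{\mathcal E}$ is a seminorm and $\mathcal E(h)\le2\sum_ik_i\|h_i\|^2$. Products such as $\phi y$ are taken node by node. Let $f$ be the minimiser in (3), which is linear in $y$, and let $\varepsilon_i=y_i-f_i$. Then

$$\mathrm{tr}(P\Sigma_{OO})=\mathsf a+\mathsf b,\qquad\mathsf a=\mathbb E f^\top Qf,\quad\mathsf b=\sigma^{-2}\sum_{i\in O}\|\varepsilon_i\|^2. \tag{7}$$

**Lemma 6.** *Every per-node precision satisfies $\bar\Phi L\bar\Phi\le Q$ and $\bar\Phi L\bar\Phi\preceq2Q$.*

*Proof.* Put $\theta_i=\phi_i/\bar\phi_i\in(0,1)$. The two matrices have the same diagonal. Off the diagonal, $Q_{ij}$ is $\theta_i\theta_j$ times the non-positive entry $(\bar\Phi L\bar\Phi)_{ij}$. This proves the first claim. For $v\in\mathbb R^n$ and $u=\bar\Phi v$,

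$$v^\top(2Q-\bar\Phi L\bar\Phi)v=\sum_{ij\in E}w_{ij}\big(u_i^2+u_j^2+2(1-2\theta_i\theta_j)u_iu_j\big)\ge0,$$

because $|1-2\theta_i\theta_j|\le1$. ∎

The second lemma removes the observation noise at the cost of a constant factor.

**Lemma 7.** *Let $Q$ be a per-node precision, and suppose $\Sigma_{ii}\ge1$ on $O$. There is $h:V\to L^2$ with*

$$\mathcal E(h)\le10\Lambda\,\mathrm{tr}(P\Sigma_{OO}),$$

*such that $h_i=x_i\hat y_i$ on $O$, for numbers $x_i>0$ with $k_ix_i^2\ge q_i$.*

*Proof.* Let $r^2=1/(\sigma^2k_{\min})$, and let $\Pi(a)=ra/\max(\|a\|,r)$ be the projection onto the ball of radius $r$. It is 1-Lipschitz. With $\alpha=\max(\|a\|,r)$ and $\alpha'=\max(\|a'\|,r)$, we also have

$$\|\Pi(a)-\Pi(a')\|\le\frac{r\|a-a'\|}\alpha+\frac{r\|a'\|\,|\alpha-\alpha'|}{\alpha\alpha'}\le\frac{2r\|a-a'\|}{\alpha}.$$

Put $u_i=\Pi(\bar\phi_if_i)$. Lemma 6 gives $\mathcal E(u)\le\mathcal E(\bar\phi f)\le2\mathsf a$.

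Define $h_i=\Pi(\bar\phi_iy_i)$ on $O$, and $h_i=u_i$ elsewhere. On $O$ we have $x_i=\min(\bar\phi_i\|y_i\|,r)$, so

$$k_ix_i^2\ge\min(Q_{ii},\sigma^{-2})\ge q_i.$$

Since $\|y_i\|\ge1$, the projection bound gives $\|h_i-u_i\|\le2r\|\varepsilon_i\|$ on $O$. Hence $\mathcal E(h-u)\le8\Lambda\mathsf b$. By Cauchy–Schwarz,

$$\mathcal E(h)\le\big(\sqrt{2\mathsf a}+\sqrt{8\Lambda\mathsf b}\big)^2\le(2+8\Lambda)(\mathsf a+\mathsf b),$$

and (7) completes the proof. ∎

## B Full proof of Theorem 1

**Strategy.** The first two terms of (4) are monotone in $Q$ for two different orders. Only the term $-\log\det Q$ then needs an estimate.

**Step 1: monotonicity.** Put $\mathcal F(Q)=y_O^\top Py_O+\log\det(Q+N)$. By the first expression in (3), $\mathcal F$ is non-decreasing for $\preceq$, for every $y$.

Now let $Q_0\le Q_1$ be Stieltjes matrices, meaning positive definite with non-positive off-diagonal entries. On the segment between them, $Q_t+N$ is Stieltjes. Its inverse $K_t$ is therefore entrywise non-negative. If $\Sigma\ge0$ entrywise, the second expression in (3) gives

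$$\frac{d}{dt}\mathbb E\mathcal F(Q_t)=\mathrm{tr}\big(NK_t(Q_1-Q_0)K_tN\Sigma\big)+\mathrm{tr}\big(K_t(Q_1-Q_0)\big)\ge0 .$$

Thus $\mathbb E\mathcal F(Q_0)\le\mathbb E\mathcal F(Q_1)$.

**Step 2: the twin lies below $Q$.** Put $m=\mu k_{\min}/n$ and $Q^+=\frac n{n+1}(Q+m\bar\Phi^2)$. Since

$$m\bar\Phi^2\preceq\frac\mu n\,\mathrm{diag}(Q_{ii})\preceq\frac1nQ,$$

we have $Q^+\preceq Q$. Lemma 6 gives $Q^\star\le Q^+$ and $\frac12Q^\star\preceq Q^+$. By Step 1,

- $\mathbb E\mathcal F(Q^\star)\le\mathbb E\mathcal F(Q)$ for non-negatively correlated data;
- $\mathcal F(\frac12Q^\star)\le\mathcal F(Q)$ for every $y$.

**Step 3: determinants.** The normalised matrix in Definition 1 has trace $n$. Applying AM–GM to its $n-1$ largest eigenvalues gives

$$\det Q\le\mu\Big(\frac n{n-1}\Big)^{n-1}\prod_iQ_{ii}\le e\mu\prod_iQ_{ii}.$$

By the matrix-tree theorem, the non-zero eigenvalues of $L$ have product $n\,\mathrm{st}(G)$. So $\det(mI+L)\ge mn\,\mathrm{st}(G)$, and

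$$\det Q^\star\ge e^{-1}\mu k_{\min}\,\mathrm{st}(G)\prod_i\frac{Q_{ii}}{k_i}.$$

The factor $\mu$ cancels, leaving $\log\det Q-\log\det Q^\star\le2n\beta(G)$. Halving $Q^\star$ adds $n\log2$. Both parts now follow from (4). ∎

## C Full proof of Theorem 2

**Notation.** Put $W=V\setminus U$ and $\beta=\beta(G_n)$, which is bounded in terms of $\Delta$. All readings on $U$ equal one standard normal variable. The readings on $W$ are independent of it:

- For part (1), they are independent standard normals.
- For part (2), they equal $+\xi$ or $-\xi$ according to the side of the bipartition, where $\xi$ is standard normal.

Write $2\mathcal R=n\log(2\pi e)-S$, where

$$S=\log\det P+n-\mathrm{tr}(P\Sigma).$$

The principal submatrix $L_{UU}$ is positive definite, so

$$\Gamma=\sup_{x\in(0,\infty)^U}\Big\{\sum_{i\in U}\log x_i^2-x^\top L_{UU}x\Big\}$$

is finite. Taking $x_i^2=|U|/|\partial U|$ and using (2) shows that $\Gamma/n\to\infty$.

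**Strategy.** Theorem 1 supplies the upper bounds on the difference of risks. For the lower bounds we show that $\sup_{\mathcal M_\gamma}S\ge\Gamma$. We then show that $\sup_{\mathcal M_1}S\le\Gamma-2n\beta+o(n)$, with a further $-n\log2$ in part (2).

**Step 1: a VCGP reaches $\Gamma$.** Fix $x\in(0,\infty)^U$ and let $X=\mathrm{diag}(x)$. Take $s=1$, $\sigma=0$ and $2\tau=\zeta^2$. Set $d_i=1$ on $W$ and $d_i=(x_i/\zeta)^{-2/\gamma}$ on $U$.

On $U$ we have $2\tau d_i^{-\gamma}=x_i^2$, and $d_i^{-1}\to0$ as $\zeta\downarrow0$ because $\gamma<0$. Hence $Q\to XL_{UU}X\oplus I_W$, and for both data sets

$$S\to\sum_{i\in U}\log x_i^2-x^\top L_{UU}x+\log\det L_{UU}+|U|.$$

Since $\det L_{UU}$ is a positive integer, $\sup_{\mathcal M_\gamma}S\ge\Gamma$.

**Step 2: competitive stationary models degenerate.** Take any sequence of models with $Q=\Phi(mI+L)\Phi$ and $\sigma>0$. We may restrict to those $n$ for which $S\ge\Gamma-2n\beta-n\log2$, since otherwise both desired bounds hold. Then $S/n\to\infty$.

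By (5), $S\le n+n\log\sigma^{-2}$. Therefore $\sigma\to0$.

With $a=m/(m+\Delta)$, we have $Q\succeq a\,\mathrm{diag}(Q_{ii})$. Then (3) gives $P\succeq a\,\mathrm{diag}(q_i)$. By (5) and (6), $S\le n\log(1/a)$. Therefore $m\to0$.

Every edge touching $W$ has non-positive correlation. With $c=1/(10\Delta)$, Lemma 7 thus gives $x>0$ with $q_i\le\Delta x_i^2$ and

$$\mathrm{tr}(P\Sigma)\ge c\Big(x_U^\top L_{UU}x_U+\sum_{i\in W}q_i\Big). \tag{8}$$

For any $a>0$, applying the definition of $\Gamma$ to $\sqrt a\,x_U$ gives

$$\sum_{i\in U}(1+\log q_i)-a\,x_U^\top L_{UU}x_U\le\Gamma+|U|\log(e\Delta/a). \tag{9}$$

Combining (5), (6), (8) and (9) yields $S\le\Gamma+O(n)-\frac c2\sum_Wq_i$. Hence $\sum_Wq_i=O(n)$. The numbers $z_i=\sigma\sqrt{q_i}\in(0,1)$ therefore satisfy

$$\sum_iz_i^2\le|U|+\sigma^2\sum_{i\in W}q_i=o(n). \tag{10}$$

**Step 3: the determinant loses $2n\beta$.** Let

$$A_{ij}=\frac{w_{ij}}{\sqrt{k_ik_j}},\qquad J_{ij}=\frac{w_{ij}}{\sqrt{(k_i+m)(k_j+m)}},\qquad Z=\mathrm{diag}(z_i).$$

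Then $A/(1+m)\le J\le A$, and $J$ has spectral radius below one. Normalising $Q$ and $I+\sigma^2Q$ to unit diagonal gives $I-J$ and $I-ZJZ$ respectively. Since $P=Q(I+\sigma^2Q)^{-1}$,

$$\log\det P=\sum_i\log q_i-\sum_{t\ge1}\frac{\mathrm{tr}\,J^t-\mathrm{tr}\,(ZJZ)^t}t .$$

Expanding the traces over closed walks shows that every numerator is non-negative. It also shows that

$$\mathrm{tr}\,(ZJZ)^t\le\sum_iz_i^2(A^t)_{ii}\le\sum_iz_i^2.$$

By (10) and $m\to0$, for each fixed $t_0$,

$$\log\det P\le\sum_i\log q_i-\sum_{t\le t_0}\frac{\mathrm{tr}A^t}t+o(n). \tag{11}$$

The walk sum approximates $2n\beta$, as in [7]. We include a proof. Let $1=\alpha_1>\alpha_2\ge\dots\ge\alpha_n\ge-1$ be the eigenvalues of $A$. The matrix-tree theorem gives

$$-\sum_{j\ge2}\log(1-\alpha_j)=\log\frac{\prod_ik_i}{\mathrm{st}(G)\sum_ik_i}=2n\beta-O(\log n).$$

Walk around a spanning tree, crossing each of its edges twice. This pulls functions on $G$ back to a path with $2n-1$ nodes. It does not decrease their norm, and at most doubles their energy. The $j$-th smallest Laplacian eigenvalue of that path is at least $(j-1)^2/n^2$. By the min–max principle,

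$$1-\alpha_j\ge\frac{(j-1)^2}{2\Delta n^2},\qquad\text{so}\qquad\sum_{j\ge2}\max(\alpha_j,0)^t\le n\sqrt{\frac{\pi\Delta}{2t}}.$$

For $\alpha_j<0$, the alternating tail $\sum_{t>t_0}\alpha_j^t/t$ is at most $1/t_0$. The eigenvalue $\alpha_1$ contributes positively to the walk sum. Hence (11) becomes

$$\log\det P\le\sum_i\log q_i-2n\beta+\frac{C_\Delta n}{\sqrt{t_0}}+o(n), \tag{12}$$

where $C_\Delta$ depends only on $\Delta$.

**Step 4: a sharper trace bound.** Fix $\eta\in(0,1)$. Call a node *good* if every $j$ in its closed neighbourhood lies in $W$ and has $\sigma^2Q_{jj}\le\eta$. By (10) and the degree bound, all but $o(n)$ nodes are good.

Let $F$ be the set of edges with a good endpoint, and let $\mathcal E_F$ be the energy restricted to $F$. Every endpoint $j$ of such an edge has $k_j\phi_j^2\le\eta/\sigma^2$. So $\mathcal E_F(\phi\varepsilon)\le2\eta\mathsf b$, while $\mathcal E_F(\phi f)\le\mathsf a$. By (7),

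$$\mathcal E_F(\phi y)\le\big(\sqrt{\mathsf a}+\sqrt{2\eta\mathsf b}\big)^2\le(1+2\eta)\,\mathrm{tr}(P\Sigma).$$

A convex combination with (8) gives

$$\mathrm{tr}(P\Sigma)\ge\frac{1-\eta}{1+2\eta}\,\mathcal E_F(\phi y)+\eta c\Big(x_U^\top L_{UU}x_U+\sum_{i\in W}q_i\Big). \tag{13}$$

**Step 5: summing up.** We bound $\sum_i(1+\log q_i)-\mathrm{tr}(P\Sigma)$ using (13). Put

$$\kappa=\frac{1-\eta}{(1+2\eta)(1+m)},$$

and note that $\phi_i^2\ge q_i/((1+m)k_i)$. Each node $i$ gives the share $(1+\log q_i)/k_i$ to each incident edge of $F$.

- *Edges of $F$, part (1).* The edge energy is $\phi_i^2+\phi_j^2$, so the edge contributes at least $\kappa(q_i/k_i+q_j/k_j)$ to (13). By (6), its net contribution is at most $(k_i^{-1}+k_j^{-1})\log(1/\kappa)$.
- *Edges of $F$, part (2).* All degrees equal some $k$, and the edge energy is $(\phi_i+\phi_j)^2\ge4\phi_i\phi_j$. With $q=\sqrt{q_iq_j}$, the net contribution is at most $\frac2k(1+\log q-2\kappa q)\le\frac2k\log\frac1{2\kappa}$.
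- *Nodes of $W$.* A good node keeps nothing. Any other node keeps a fraction $\omega\in[0,1]$ of its term. It contributes $\omega(1+\log q_i)-\eta cq_i\le\log\frac1{\eta c}$, and these contributions total $o(n)$.
- *Nodes of $U$.* By (9) with $a=\eta c$, they contribute at most $\Gamma+o(n)$.

Finally, $\sum_{ij\in F}(k_i^{-1}+k_j^{-1})=n-o(n)$. Together with (12), this gives

$$S\le\Gamma-2n\beta+n\log\frac{1+2\eta}{1-\eta}+\frac{C_\Delta n}{\sqrt{t_0}}+o(n),$$

with a further $-n\log2$ in part (2). Divide by $n$, let $n\to\infty$, and then let $\eta\downarrow0$ and $t_0\to\infty$. The sequence of models was arbitrary, so the bound holds for the supremum over $\mathcal M_1$. ∎

**Planar graphs satisfy (2).** By [13], deleting $O(\sqrt{n'})$ nodes splits any planar graph on $n'$ nodes into two mutually non-adjacent sets, each of size at most $2n'/3$. Keep the larger set, and repeat until its size first falls below $n/\sqrt{\log n}$. The final set $U$ has size $\Theta(n/\sqrt{\log n})$. Only $O(\sqrt n)$ nodes were deleted in total, and every edge leaving $U$ ends at one of them. So $|\partial U|=O(\Delta\sqrt n)$, and (2) follows.

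## D Full proof of Theorem 3

**Notation.** Let $M$ have diagonal entries $k_i$ and off-diagonal entries $-w_{ij}|\rho_{ij}|$. Conditioning on the first proposal gives $(MT)_i=k_i$, so $T$ is a degree-weighted landscape function [8, 9]. Expanding the squares verifies the standard ground-state identity

$$x^\top Mx=\sum_i\frac{k_ix_i^2}{T_i}+\sum_{ij\in E}w_{ij}|\rho_{ij}|\,T_iT_j\Big(\frac{x_i}{T_i}-\frac{x_j}{T_j}\Big)^2 .$$

For $x\ge0$ it follows that

$$\mathcal E(x\hat y)\ge x^\top Mx\ge\sum_i\frac{k_ix_i^2}{T_i}. \tag{14}$$

A model whose observations have precision $P$ satisfies

$$2ng=\log\det P+\sum_i\log\Sigma_{ii}+n-\mathrm{tr}(P\Sigma). \tag{15}$$

**Part (1).** Here $P=Q$. By (1), (14) and $T_i\ge1$,

$$\mathrm{tr}(Q\Sigma)=\sum_i\frac{\Sigma_{ii}}{d_i}+\mathcal E(\phi y)\ge\sum_i\frac{Q_{ii}\Sigma_{ii}}{T_i}.$$

Hadamard's inequality, (6) and (15) give $2ng\le\sum_i\log T_i$.

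**Part (2).** Rescale the data and the model so that $1\le\Sigma_{ii}\le\chi$. Put

$$P_\nu=(Q^{-\nu}+\sigma^2I)^{-1},\qquad P_1=(Q^{-1}+\sigma^{2/\nu}I)^{-1}.$$

Apply Lemma 7 to $P_1$, followed by (14), AM–GM and (5). This gives

$$\frac1n\mathrm{tr}(P_1\Sigma)\ge\frac{(\det P_1)^{1/n}}{10\Lambda\bar T}.$$

Both matrices are functions of $Q$, and comparing eigenvalues shows that $P_1^\nu\preceq P_\nu\preceq2^{\nu-1}P_1^\nu$. In an eigenbasis of $Q$, the diagonal of $\Sigma/\mathrm{tr}\,\Sigma$ is a probability vector. Jensen's inequality therefore gives

$$\frac1n\mathrm{tr}(P_\nu\Sigma)\ge\chi^{1-\nu}\Big(\frac1n\mathrm{tr}(P_1\Sigma)\Big)^\nu\ge\frac{(\det P_\nu)^{1/n}}{(2\chi)^{\nu-1}(10\Lambda\bar T)^\nu}.$$

By (6) and (15),

$$2g\le\log\chi+(\nu-1)\log(2\chi)+\nu\log(10\Lambda\bar T)\le\nu\log(20\Lambda\chi\bar T).$$

**Part (3).** Let $c_i\ge0$ be the row sums of $M$. Then

$$u^\top Mv=\sum_ic_iu_iv_i+\sum_{ij\in E}w_{ij}\rho_{ij}(u_i-u_j)(v_i-v_j).$$

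Using $(\sqrt a-\sqrt b)^2\le\frac14(a-b)\log(a/b)$ and $T_i\ge1$, we obtain

$$(\sqrt T)^\top M\sqrt T\le\mathbf 1^\top MT+\tfrac14(\log T)^\top MT\le nb,\qquad b:=k_{\max}\big(1+\tfrac14\log\bar T\big).$$

Put $x_i^2=T_i/b$ and $\phi_i=x_i/\sqrt{\Sigma_{ii}}$. Choose the VCGP with $d_i=\phi_i^{-2/\gamma}$ and $2\tau=s=\sum_i\Sigma_{ii}/d_i$. Its precision is $Q=(sD)^{-1}+\Phi L\Phi$, and the numbers $p_i=\Sigma_{ii}/(sd_i)$ sum to one. Hence

$$\mathrm{tr}(Q\Sigma)=1+x^\top Mx\le n+1.$$

Expanding in principal minors gives $\det(\mathrm{diag}(v)+L)\ge\mathrm{st}(G)\sum_iv_i$ for $v\ge0$. Taking $v_i=p_i/x_i^2$ yields

$$\det Q\,\prod_i\Sigma_{ii}\ge\frac{\bar T^{\,n}\,\mathrm{st}(G)}{b^{n-1}\max_iT_i}.$$

Definition 1 gives $\mathrm{st}(G)\ge e^{2-2n\beta(G)}k_{\min}^{n-1}$. Substituting these bounds in (15), and using $b/k_{\min}\ge1$, proves the claim. ∎

## E Full proofs of Corollary 4 and Proposition 5

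**Corollary 4, part (1).** Every edge touching $B$ has $\rho_{ij}=0$. So $T_i$ is at most one plus the expected hitting time of $B$ by the simple random walk from $i$.

Barnes and Feige [14] prove that, on a connected unweighted graph, the expected time to traverse $j\le|E|$ distinct edges is $O(j^2)$, with an absolute constant. Traversing $\min(\Delta t,|E|)$ distinct edges visits at least $t$ nodes, for any $t\le n$. So visiting $t$ nodes takes expected time $O(\Delta^2t^2)$.

Run the walk independently of $B$, and list the nodes in order of discovery. Let $R$ be the position of the first faulty node. Because $B$ is uniform, $R$ is independent of the walk, and $\Pr(R>t)\le(1-p)^t$. Thus $\mathbb ER^2\le2/p^2$, and $\mathbb E_BT_i=O(\Delta^2/p^2)$.

By AM–GM, the same bound holds for $\mathbb E_B\bar T$. Now apply Theorem 3(2) with $\Lambda\le\Delta$, followed by Jensen's inequality.

**Corollary 4, part (2).** Here $d_i=\chi>1$ on $B$ and $d_i=1$ elsewhere. As $\gamma\to\infty$, $\widetilde Q$ tends to $D^{-1}+2\tau L'$, where $L'$ is the Laplacian of the edges not touching $B$. Take $2\tau=1/(\Delta\delta)$. In the limit,

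$$\mathrm{tr}(\widetilde Q\Sigma)\le n+2\tau\cdot2\delta\cdot\frac{\Delta n}2=2n,\qquad\det\widetilde Q\,\prod_i\Sigma_{ii}=\det(I+2\tau L').$$

Deleting the edges at $B$ from a spanning tree leaves a forest with $r\ge n-1-\Delta pn$ edges. Let $Y$ be the Gram matrix of their signed incidence vectors. These vectors are linearly independent, so every principal minor of $Y$ is a positive integer. Hence

$$\det(I+2\tau L')\ge\det(I_r+2\tau Y)\ge(1+2\tau)^r.$$

The claim follows from (15). ∎

**Proposition 5.** Rescale so that $1\le\Sigma_{ii}\le\chi$, and take $h$ from Lemma 7. Write $h=h'+h''$, where $h'_i$ is the orthogonal projection of $h_i$ onto the span of the readings in $O_1$. Then $h'$ vanishes on $O_2$, $h''$ vanishes on $O_1$, and $\mathcal E(h)=\mathcal E(h')+\mathcal E(h'')$.

Apply the ground-state identity to $x_i=\|h_i'\|$, with survival probability $0$ on edges touching $O_2$ and $1$ on all others. The corresponding lifetimes are at most $H$, since $H\ge1$. As $x$ vanishes on $O_2$,

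$$\mathcal E(h')\ge x^\top Lx\ge\frac1H\sum_ik_i\|h_i'\|^2.$$

The same holds for $h''$, with $O_1$ in place of $O_2$. Adding the two bounds, and using Lemma 7 and (5), gives

$$\mathrm{tr}(P\Sigma_{OO})\ge\frac{\mathrm{tr}P}{10\Lambda H}.$$

The leave-one-out log loss at $i$ is $\frac12\big(\log2\pi-\log P_{ii}+(Py_O)_i^2/P_{ii}\big)$. Since $\mathrm{tr}(P\Sigma_{OO})=\sum_i\mathbb E[y_i(Py_O)_i]$, Cauchy–Schwarz gives

$$\sum_{i\in O}\frac{\mathbb E(Py_O)_i^2}{P_{ii}}\ge\frac{\big(\mathrm{tr}(P\Sigma_{OO})\big)^2}{\chi\,\mathrm{tr}P}\ge\frac{\sum_{i\in O}P_{ii}}{\chi(10\Lambda H)^2}.$$

By (6), the average expected loss is at least

$$\tfrac12\log(2\pi e)-\tfrac12\log\chi-\log(10\Lambda H).$$

Since $\Sigma_{ii}\le\chi$, this implies the stated bound. ∎
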